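# LINEAR COPOSITIVE PROGRAMMING: STRONG DUALS WITH AN ASYMPTOTICALLY MINIMAL NUMBER OF LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended duals of a linear copositive problem replace constraint qualifications by several levels of auxiliary constraints. For a consistent problem with a finite optimal value, $n$ variables and matrices of order $p$, Kostyukova and Tchemisova proved that $\min\{2n,p^*\}$ levels give strong duality, where $p^*=p(p+1)/2$. We change the conic constraint of their dual and prove that $\min\{n,\lfloor (p^*-1)/2\rfloor\}$ levels suffice for the resulting problem and for the facial reduction dual of Liu and Pataki. For every $p\ge3$, we construct a problem on which both duals need $\lfloor (p-1)^2/4\rfloor$ levels. Their worst-case number of levels is therefore $p^2/4+O(p)$, and so is the worst-case singularity degree of the copositive cone. For linearly independent data matrices, the worst-case number of levels is exactly $\min\{n,p^*-n-1\}$, except possibly for fewer than $3p/2$ values of $n$. The dual has to be changed: the original one needs $(1/2+o(1))p^2$ levels in the worst case.

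**Keywords.** Conic optimization; Copositive programming; Facial reduction; Singularity degree; Strong duality.

**2020 Mathematics Subject Classification.** 90C25, 90C46.

## 1. Introduction

A linear conic problem asks for the minimum of a linear function on an affine section of a convex cone. In Copositive Programming (CoP), the cone consists of the symmetric $p\times p$ matrices whose quadratic forms are non-negative on $\mathbb R^p_+$. Throughout, $n$ is the number of variables and $p^*:=p(p+1)/2$.

A dual problem is called *strong* if it satisfies weak duality and attains the primal optimal value whenever that value is finite. Without a constraint qualification, the Lagrange dual need not be strong. Borwein and Wolkowicz [1] restored strong duality by reducing the cone, step by step, to a suitable face. For semidefinite problems, Ramana [2] obtained a single extended dual made of $m_0$ groups of constraints, which we call *levels*. Pataki [3] extended this construction to nice cones, and Liu and Pataki [4] gave a dual, denoted here by (**FDP**), for arbitrary closed convex cones. The size of each of these problems is governed by $m_0$.

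For CoP, Kostyukova and Tchemisova [5, 6] constructed a completely positive dual (**EDP**) with $m_0\le 2n$. In [7], they introduced a dual (**DP**) based on exposed faces and proved that it is strong for some $m_0\le\min\{2n,p^*\}$. They deduced the same estimate for (**FDP**). When the data matrices are linearly independent, the number of facial reduction steps is also at most $p^*-n-1$ [3]. The better of these two estimates for (**FDP**) can still be about $p^2/3$.

Another general bound on the number of facial reduction steps uses the distance to polyhedrality of the cone [8]. Nishijima [9] computed this distance for the copositive cone, and the resulting bound is $p^*-1$. He pointed out that the bound is not tight for the doubly non-negative cone and left its tightness open for other cones. We know of no published lower bound for CoP that is superlinear in $p$.

In this paper, we determine the necessary number of levels up to a term linear in $p$. For consistent problems with a finite optimal value, we prove the following.

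1) A dual (**TDP**), with the same variables, objective and linear constraints as (**DP**), is strong for $m_0=\min\{n,\lfloor(p^*-1)/2\rfloor\}$. So is (**FDP**). This halves the bound of [7] (Theorem 4.2).

2) For every $p\ge3$, there is a problem for which $\lfloor(p-1)^2/4\rfloor$ levels are necessary. This holds for every dual that supplies one linear equation per level, in the sense of Definition 3.1 (Theorem 5.2). For linearly independent data, our upper and lower bounds coincide for all but fewer than $3p/2$ values of $n$ (Corollary 5.3).

3) The dual (**DP**) itself may need $p^2/2-O(p^{13/7})$ levels (Theorem 6.1).

We also show that the worst-case singularity degree of the copositive cone is $p^2/4+O(p)$, which answers the question of [9] for this cone (Corollary 5.4). The construction behind 2) adapts the trigonometric copositive matrices that Lavi [10] used to study the cp-rank. We perturb them so that only a triangular family of zeros survives, and then link these zeros in the manner of Sturm's semidefinite example [11].

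Section 2 contains the notation and two lemmas on copositive matrices. The new dual is formulated in Section 3, and its number of levels is estimated in Section 4. Section 5 is devoted to the lower bound, and Section 6 to the duals (**DP**) and (**EDP**). Section 7 contains conclusions.

## 2. Notations and Preliminary Results

Let $S^p$, $p>1$, be the space of real symmetric $p\times p$ matrices with the product $A\bullet B=\operatorname{trace}(AB)$. We write $Q^*$, $Q^\perp$, $\operatorname{ri}Q$ and $\operatorname{int}Q$ for the dual cone, orthogonal complement, relative interior and interior of $Q$. Let $T:=\{\mathbf t\in\mathbb R^p_+:\sum_i t_i=1\}$ and
$$\mathcal{COP}^p:=\{D\in S^p:\mathbf t^\top D\mathbf t\ge0\ \ \forall\mathbf t\in T\},\qquad \mathcal{CP}^p:=(\mathcal{COP}^p)^*=\operatorname{conv}\{\mathbf t\mathbf t^\top:\mathbf t\in\mathbb R^p_+\}.$$
Each $U\in\mathcal{CP}^p$ defines the exposed face $\mathcal F(U):=\mathcal{COP}^p\cap U^\perp$. For a pair $\pi=\{i,j\}$ with $i\ne j$, the matrix $E_\pi$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

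For closed convex cones, $(Q_1\cap Q_2)^*$ is the closure of $Q_1^*+Q_2^*$. Moreover,
$$(Q_1\cap Q_2)^*=Q_1^*+Q_2^* \tag{2.1}$$
if both cones are polyhedral or if their relative interiors meet, in particular if $Q_1\cap\operatorname{int}Q_2\neq\emptyset$ [12, Corollaries 16.4.2 and 23.8.1]. We also use the fact that a linear function which is non-negative on a convex set and vanishes at a relative interior point vanishes on the whole set.

The primal problem is
$$\textbf{COP}:\qquad \min_{\mathbf x\in\mathbb R^n}\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad\mathcal A(\mathbf x):=A_0+\sum_{s=1}^nx_sA_s\in\mathcal{COP}^p .$$
Its feasible set is denoted by $X$ and its optimal value by $val(\mathbf{COP})$. We put
$$L:=\operatorname{span}\{A_0,A_1,\dots,A_n\},\qquad \ell:=\dim L\le n+1 .$$

The facial reduction cone of order $k$, which is convex by [4], is
$$\mathrm{FR}_k:=\{(Y_1,\dots,Y_k):\ Y_m\in(\mathcal{COP}^p\cap Y_1^\perp\cap\dots\cap Y_{m-1}^\perp)^*,\ m=1,\dots,k\}.$$
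For an integer $m_0\ge0$, the dual (**DP**) of [7] maximizes $-(U+W_{m_0})\bullet A_0$ subject to
$$(U+W_{m_0})\bullet A_s=c_s,\ \ s=1,\dots,n;\qquad U\in\mathcal{CP}^p,\quad W_0=0, \tag{2.2}$$
$$U_m+W_{m-1}\in L^\perp,\qquad m=1,\dots,m_0, \tag{2.3}$$
$$(U_m,W_m)\in\mathrm{FR}_2,\qquad m=1,\dots,m_0. \tag{2.4}$$
The dual (**FDP**) maximizes $-Y\bullet A_0$ subject to
$$Y\bullet A_s=c_s,\ \ s=1,\dots,n;\qquad Y_1,\dots,Y_{m_0}\in L^\perp,\qquad (Y_1,\dots,Y_{m_0},Y)\in\mathrm{FR}_{m_0+1}.$$

**Theorem 2.1** ([7, Theorem 3.2, Lemma 4.2, Corollary 5.3]). *If $X\ne\emptyset$ and $val(\mathbf{COP})>-\infty$, then* (**DP**) *and* (**FDP**) *are strong duals for some $m_0\le\min\{2n,p^*\}$.*

A *zero* of $D\in\mathcal{COP}^p$ is a vector $\tau\in T$ with $\tau^\top D\tau=0$. A zero minimizes the quadratic form on $\mathbb R^p_+$, so
$$D\tau\ge0,\qquad (D\tau)_i=0\quad\forall i\in\operatorname{supp}\tau. \tag{2.5}$$

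For $D\notin\mathcal{COP}^p$, call $\mathbf t\in T$ a *minimal violator* if $\mathbf t^\top D\mathbf t<0$ and $\mathbf t$ has the fewest positive coordinates among such vectors. For a minimal violator $\mathbf t$ and any $\tau\in T$,
$$D\tau\ge0,\ \ \tau^\top D\tau=0\quad\Longrightarrow\quad\operatorname{supp}\tau\not\subset\operatorname{supp}\mathbf t. \tag{2.6}$$
Indeed, otherwise $\mathbf t=\lambda\tau+\mathbf r$, where $\lambda>0$ and $\mathbf r\ge0$ has a smaller support. Then $\mathbf r^\top D\mathbf r=\mathbf t^\top D\mathbf t-2\lambda\mathbf r^\top D\tau<0$, contradicting minimality.

The next lemma is one half of the description of feasible directions due to Dickinson and Hildebrand [13]. We include a proof.

**Lemma 2.2.** *Let $A\in\mathcal{COP}^p$ and $B\in S^p$. Suppose that each zero $\tau$ of $A$ satisfies one of the following conditions:*

*(i) $\tau^\top B\tau>0$;*

*(ii) $\tau^\top B\tau=0$, and $(B\tau)_i\ge0$ whenever $(A\tau)_i=0$.*

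*Then $A+\delta B\in\mathcal{COP}^p$ for all small $\delta>0$.*

*Proof.* Otherwise there are $\delta_k\downarrow0$ and minimal violators $\mathbf t_k$ of $D_k:=A+\delta_kB$. We may assume that $\mathbf t_k\to\tau$, and then $\tau$ is a zero of $A$. Since $\mathbf t_k^\top B\mathbf t_k<0$, condition (i) fails for $\tau$, so (ii) holds. For large $k$ we get $D_k\tau\ge0$, $\tau^\top D_k\tau=0$ and $\operatorname{supp}\tau\subset\operatorname{supp}\mathbf t_k$. This contradicts (2.6). □

The following representation is a variant of those in [14].

**Lemma 2.3.** *Let $G$ be a face of $\mathcal{COP}^p$. There exist $\widehat U\in\mathcal{CP}^p$, a polyhedral cone $P$ and a closed convex cone $C\supset\mathcal{COP}^p$ such that $\mathcal F(\widehat U)$ is the smallest exposed face containing $G$, and*
$$\mathcal F(\widehat U)=P\cap C,\qquad G\cap\operatorname{int}C\ne\emptyset .$$

*Proof.* Take $A\in\operatorname{ri}G$ and let $Z$ be its set of zeros. The cone $\mathcal{CP}^p\cap G^\perp=\mathcal{CP}^p\cap A^\perp$ is generated by the matrices $\tau\tau^\top$, $\tau\in Z$. Let $\widehat U$ lie in its relative interior. Then $\mathcal F(\widehat U)$ is the smallest exposed face containing $G$, and it consists of the copositive matrices whose forms vanish on $Z$. Put
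$$P:=\{B\in S^p:\ B\tau\ge0,\ \tau^\top B\tau=0\ \ \forall\tau\in Z\}.$$
By (2.5), $Z$ is the union of the polytopes
$$Z_I:=\{\mathbf t\in T:\operatorname{supp}\mathbf t\subset I,\ (A\mathbf t)_i=0\ \forall i\in I\},\qquad I\subset\{1,\dots,p\}.$$
Hence $P$ is described by the conditions $B\tau\ge0$ and $\tau^\top B\tau'=0$, where $\tau,\tau'$ are (possibly equal) vertices of the same $Z_I$. Thus $P$ is polyhedral.

Let $\Omega$ be the set of $\mathbf t\in T$ whose support contains the support of no element of $Z$. Put $C:=\{B\in S^p:\mathbf t^\top B\mathbf t\ge0\ \forall\mathbf t\in\Omega\}$. The set $\Omega$ is a union of faces of $T$, so it is compact. It is disjoint from $Z$, and therefore $A\in\operatorname{int}C$.

By (2.5), $\mathcal F(\widehat U)\subset P\cap C$. Conversely, by (2.6), any minimal violator of a matrix in $P$ lies in $\Omega$. So every matrix in $P\cap C$ is copositive and belongs to $\mathcal F(\widehat U)$. □

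## 3. A New Dual Formulation

For an integer $m_0\ge0$, consider the *three-term dual problem*
$$\textbf{TDP}:\qquad\max\ -(U+W_{m_0})\bullet A_0\quad\text{s.t. (2.2), (2.3) and}$$
$$(U_m,W_{m-1},W_m)\in\mathrm{FR}_3,\qquad m=1,\dots,m_0. \tag{3.1}$$
Condition (3.1) means that
$$U_m\in\mathcal{CP}^p,\qquad W_{m-1}\in\mathcal F(U_m)^*,\qquad W_m\in(\mathcal F(U_m)\cap W_{m-1}^\perp)^*.$$
This is a convex conic problem. As in (**DP**), the cone used at each level does not depend on $m_0$.

The following notion covers the three duals at once.

**Definition 3.1.** A *certificate of length $m$* for (**COP**) is a tuple $(Y_1,\dots,Y_m,Y)$ of symmetric matrices such that
$$Y_1,\dots,Y_m\in L^\perp,\qquad Y\bullet A_s=c_s\ \ (s=1,\dots,n),\qquad Y\in(\mathcal{COP}^p\cap Y_1^\perp\cap\dots\cap Y_m^\perp)^*.$$
Its *value* is $-Y\bullet A_0$. It is *exact* if its value equals $val(\mathbf{COP})$.

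No conic condition is imposed here on $Y_1,\dots,Y_m$.

**Lemma 3.2** (Weak duality). *Every feasible solution of* (**DP**), (**TDP**) *or* (**FDP**) *gives a certificate of length $m_0$ with the same value. The value of any certificate is at most $\mathbf c^\top\mathbf x$ for all $\mathbf x\in X$.*

*Proof.* For (**FDP**), the first claim is immediate. For (**DP**) and (**TDP**), put $Y_m:=U_m+W_{m-1}$ and $Y:=U+W_{m_0}$. Let $D\in\mathcal{COP}^p$ be orthogonal to $Y_1,\dots,Y_{m_0}$. We have $W_0\bullet D=0$. If $W_{m-1}\bullet D\ge0$, then $Y_m\bullet D=0$ implies
$$U_m\bullet D=W_{m-1}\bullet D=0, \tag{3.2}$$
and either (2.4) or (3.1) gives $W_m\bullet D\ge0$. By induction, $W_{m_0}\bullet D\ge0$, so $Y\bullet D\ge0$.

For any certificate and any $\mathbf x\in X$, we have $0\le Y\bullet\mathcal A(\mathbf x)=\mathbf c^\top\mathbf x+Y\bullet A_0$. □

We now fix a facial reduction sequence in which each step is as large as possible:
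$$G_0:=\mathcal{COP}^p,\qquad \bar Y_{m+1}\in\operatorname{ri}(L^\perp\cap G_m^*),\qquad G_{m+1}:=G_m\cap\bar Y_{m+1}^\perp,\qquad m\ge0 .$$
Every $G_m$ is a face containing $L\cap\mathcal{COP}^p$, and the choice of $\bar Y_{m+1}$ gives
$$L^\perp\cap G_m^*\subset G_{m+1}^\perp. \tag{3.3}$$
The convex cones
$$K_m:=G_m^*+L^\perp$$
increase with $m$, and each has closure $(L\cap\mathcal{COP}^p)^*$.

**Lemma 3.3.** *Let $X\neq\emptyset$ and $v:=val(\mathbf{COP})>-\infty$. If $K_{m_0}$ is closed, then* (**FDP**) *and* (**TDP**) *have feasible solutions of value $v$.*

*Proof.* *Step 1: the dual* (**FDP**). We claim that
$$x_0A_0+\sum_{s=1}^nx_sA_s\in\mathcal{COP}^p\quad\Longrightarrow\quad\mathbf c^\top\mathbf x-vx_0\ge0. \tag{3.4}$$
For $x_0>0$, this holds because $\mathbf x/x_0\in X$. Let $x_0\le0$ and $\mathbf y\in X$. Adding the copositive matrix $-x_0\mathcal A(\mathbf y)$, we see that $\sum_s(x_s-x_0y_s)A_s$ is copositive. So $\mathbf x-x_0\mathbf y$ is a recession direction of $X$, and $\mathbf c^\top\mathbf x\ge x_0\mathbf c^\top\mathbf y$. Letting $\mathbf c^\top\mathbf y\to v$ proves (3.4).

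Applied to $\pm(x_0,\mathbf x)$, (3.4) shows that $\mathbf c^\top\mathbf x-vx_0$ vanishes whenever the matrix on the left does. It therefore defines a linear function on $L$, non-negative on $L\cap\mathcal{COP}^p$. Hence there is $Y\in(L\cap\mathcal{COP}^p)^*=K_{m_0}$ with
$$Y\bullet A_s=c_s\ \ (s=1,\dots,n),\qquad Y\bullet A_0=-v .$$
Subtracting an element of $L^\perp$, we may assume that $Y\in G_{m_0}^*$. Then $(\bar Y_1,\dots,\bar Y_{m_0},Y)$ is feasible for (**FDP**) and has value $v$.

*Step 2: the dual* (**TDP**). If $m_0=0$, take $U=Y$. Otherwise we construct, for $m=1,\dots,m_0$, matrices such that
$$U_m\in\mathcal{CP}^p,\quad W_{m-1}\in\mathcal F(U_m)^*\cap G_{m-1}^*,\quad U_m+W_{m-1}\in L^\perp,\quad G_m=\mathcal F(U_m)\cap W_{m-1}^\perp. \tag{3.5}$$
For $m=1$, take $U_1=\bar Y_1$ and $W_0=0$.

Suppose that (3.5) holds for some $m<m_0$. Apply Lemma 2.3 to $G_m$ and put $F:=\mathcal F(\widehat U)$. Then $G_m\subset F\subset\mathcal F(U_m)$. Hence $W_{m-1}\in F^*$ and
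$$G_m=F\cap W_{m-1}^\perp=(P\cap W_{m-1}^\perp)\cap C .$$
Since $G_m$ meets $\operatorname{int}C$, two applications of (2.1) give
$$G_m^*=P^*+\mathbb RW_{m-1}+C^*\subset F^*+\mathbb RW_{m-1}.$$
As $\widehat U\in G_m^\perp$, the matrix $\bar Y_{m+1}-\widehat U$ lies in $G_m^*$. So
$$\bar Y_{m+1}-\widehat U=W'-\theta W_{m-1},\qquad W'\in F^*,$$
and we may take $\theta\ge0$ because $W_{m-1}\in F^*$. Define
$$U_{m+1}:=\widehat U+(\theta+1)U_m,\qquad W_m:=W'+W_{m-1}.$$
Then $\mathcal F(U_{m+1})=F$, $W_m\in F^*\subset G_m^*$, and
$$U_{m+1}+W_m=\bar Y_{m+1}+(\theta+1)(U_m+W_{m-1})\in L^\perp .$$
Both $W'$ and $W_{m-1}$ are non-negative on $F$, and $W'$ agrees with $\bar Y_{m+1}$ on $G_m$. Therefore $F\cap W_m^\perp=G_m\cap(W')^\perp=G_{m+1}$. This proves (3.5) for $m+1$.

Finally, put $W_{m_0}:=Y$ and $U:=0$. By (3.5), this is a feasible solution of (**TDP**) with value $v$. □

## 4. A New Bound for the Integer $m_0$

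We now estimate the first $m$ for which $K_m$ is closed. Let $P_m$ and $C_m$ be the cones given by Lemma 2.3 for $G_m$, and put $Q_m:=P_m\cap\operatorname{span}G_m$. The cone $Q_m$ is polyhedral. A face is the intersection of the cone with its own span, so $G_m=Q_m\cap C_m$.

Call $m$ *regular* if $L\cap Q_m\cap\operatorname{int}C_m\ne\emptyset$. The subspaces $\Lambda_m:=K_m\cap(-K_m)$ satisfy $L^\perp\subset\Lambda_0\subset\Lambda_1\subset\cdots$.

**Proposition 4.1.** *If $m$ is regular, then $K_m$ is closed. If $m$ is not regular, then $G_{m+1}\neq G_m$ and, provided $m\ge1$, also $\Lambda_m\ne\Lambda_{m-1}$.*

*Proof.* If $m$ is regular, then (2.1) gives
$$(L\cap\mathcal{COP}^p)^*=(L\cap Q_m\cap C_m)^*=L^\perp+Q_m^*+C_m^*\subset K_m,$$
so $K_m$ is closed.

Otherwise, separate the cone $L\cap Q_m$ from $\operatorname{int}C_m$. This yields a non-zero matrix $V\in C_m^*\subset\mathcal{CP}^p$ with
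$$-V\in(L\cap Q_m)^*=L^\perp+Q_m^*\subset K_m.$$
Thus $V\in\Lambda_m$. Also $V\notin G_m^\perp$, because $G_m$ meets $\operatorname{int}C_m$.

For any $j\geq 0$, the inclusion $V\in\Lambda_j$ implies $V\in G_{j+1}^\perp$. Indeed, there is then $W\in G_j^*$ with $V+W\in L^\perp\cap G_j^*$. By (3.3), $V+W$ vanishes on $G_{j+1}$, where both terms are non-negative.

Taking $j=m$ shows that $G_{m+1}\ne G_m$. Taking $j=m-1$ shows that $V\notin\Lambda_{m-1}$. □

**Theorem 4.2** (Strong duality). *Let* (**COP**) *be consistent with $val(\mathbf{COP})>-\infty$. Then* (**TDP**) *and* (**FDP**) *are strong duals for every non-negative integer*
$$m_0\ge\min\{\ell-1,\ p^*-\ell\}.$$
*In particular, they are strong duals for*
$$m_0=\min\Big\{n,\ \Big\lfloor\frac{p^*-1}{2}\Big\rfloor\Big\}=\min\Big\{n,\ \Big\lfloor\frac{(p-1)(p+2)}4\Big\rfloor\Big\}.$$

*Proof.* By Lemmas 3.2 and 3.3, it suffices to show that $K_{m_0}$ is closed. Suppose that it is not. Then none of $K_0,\dots,K_{m_0}$ is closed, so none of the indices $0,\dots,m_0$ is regular.

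By Proposition 4.1, the faces $G_0,\dots,G_{m_0+1}$ strictly decrease. As in [3], it follows that the matrices $\bar Y_1,\dots,\bar Y_{m_0+1}\in L^\perp$ are linearly independent. Hence $m_0<p^*-\ell$.

Proposition 4.1 also gives $\dim\Lambda_{m_0}\ge p^*-\ell+m_0$. A convex cone that contains a hyperplane through the origin is closed, so $\dim\Lambda_{m_0}\le p^*-2$. Hence $m_0<\ell-1$. These two inequalities contradict the choice of $m_0$.

The last assertion follows from $\ell-1\le n$ and $(\ell-1)+(p^*-\ell)=p^*-1$. □

## 5. A Lower Bound for the Integer $m_0$

In this section, $p\ge3$ and $M:=\lfloor(p-1)^2/4\rfloor$. We first construct a copositive matrix with $M$ zeros, each of which involves two entries not used by the preceding ones.

**Proposition 5.1.** *There is $H\in\mathcal{COP}^p$ with unit diagonal that has exactly one zero with each of the supports*
$$\{i,i+1,k\},\qquad 1\le i<k\le p,\quad k-i\ \text{even}, \tag{5.1}$$
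*and no other zeros. Each zero $\tau$ satisfies $(H\tau)_a>0$ for all $a\notin\operatorname{supp}\tau$.*

*Proof.* Let $\varepsilon:=1/(2p)$ and $\mathbf w\in[2,3]^p$. For $i<j$, put $\sigma_{ij}:=1$ if $j-i$ is odd and $\sigma_{ij}:=2$ otherwise. Define $H(\mathbf w)\in S^p$ by
$$H_{ii}=1,\qquad H_{ij}=(-1)^{j-i}\cos\theta_{ij},\qquad \theta_{ij}:=\varepsilon\big(\sigma_{ij}+(j-i-\sigma_{ij})w_j\big)\in(0,\pi/2).$$
The matrix $H^0:=H(2,\dots,2)$ is a non-cyclic variant of the matrices in [10, Section 3], which in turn extend Hildebrand's family of order five [15]. Steps 2 and 3 below adapt the proof in [10]. The new ingredient is the parameter $\mathbf w$, which removes the unwanted zeros.

*Step 1: triples.* Call $I=\{i<j<k\}$ *alternating* if $j-i$ and $k-j$ are odd. Let $\tau^I(\mathbf w)\in T$ be supported on $I$, with coordinates proportional to
$$\big(\sin\theta_{jk},\ \sin(\theta_{ij}+\theta_{jk}),\ \sin\theta_{ij}\big).$$
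This vector spans the linear dependences among the planar unit vectors with polar angles $0$, $\pi+\theta_{ij}$ and $\theta_{ij}+\theta_{jk}$. The principal submatrix of $H(\mathbf w)$ on $I$ is their Gram matrix with
$$\cos\theta_{ik}-\cos(\theta_{ij}+\theta_{jk})$$
added in positions $(i,k)$ and $(k,i)$. By the definition of the angles,
$$\theta_{ij}+\theta_{jk}-\theta_{ik}=\varepsilon(j-i-1)(w_j-w_k).$$
Suppose that $w_1>\dots>w_p$. Then the added number is non-negative, and it vanishes exactly when $j=i+1$. So the submatrix is copositive. It has a zero with support $I$ if and only if $j=i+1$, and this zero is $\tau^I(\mathbf w)$.

*Step 2: the matrix $H^0$.* Here $\theta_{ij}=\varepsilon(2(j-i)-\sigma_{ij})$. Let $I$ be an index set whose elements, in increasing order, change parity at most three times. For $i\in I$, let $\kappa_i$ be the number of changes up to $i$, and put
$$\rho_i:=\varepsilon(2i-\kappa_i)\in(0,1],\qquad \mathbf g_i:=(-1)^i(\cos\rho_i,\ \sin\rho_i)^\top .$$
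The numbers $\rho_i$ increase strictly with $i$. For $i<j$ in $I$, there are three cases.

- If $\kappa_j-\kappa_i\in\{1,2\}$, then $\rho_j-\rho_i=\theta_{ij}$.
- If $\kappa_j-\kappa_i=0$, then $j-i$ is even and $\rho_j-\rho_i>\theta_{ij}$.
- If $\kappa_j-\kappa_i=3$, then $j-i$ is odd and $\rho_j-\rho_i<\theta_{ij}$.

Thus $H^0_{ij}=\mathbf g_i^\top\mathbf g_j+N_{ij}$ on $I$, where $N_{ij}>0$ in the last two cases and all other entries of $N$ vanish. We obtain three properties.

(a) *If $I$ has at most one parity change, the form is positive at every $\mathbf t\in T$ supported in $I$.* Choose $\rho$ strictly between the values $\rho_i$ of the two parity blocks, or $\rho=0$ if there is only one block. The numbers $(-1)^i\sin(\rho_i-\rho)$ all have the same strict sign. So the vectors $\mathbf g_i$ lie in an open half-plane, and (a) follows.

(b) *If $|I|=4$ and $I$ contains an alternating triple, the form is negative at some vector supported in $I$ with coordinate sum zero.* Such a set has two or three parity changes. In both cases, exactly one pair $\{a,b\}\subset I$ has $N_{ab}>0$, and the alternating triples in $I$ are precisely $I\setminus\{a\}$ and $I\setminus\{b\}$. The vectors $\mathbf u:=\tau^{I\setminus\{a\}}$ and $\mathbf v:=\tau^{I\setminus\{b\}}$ are dependences among the $\mathbf g_i$. Hence
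$$(\mathbf u-\mathbf v)^\top H^0(\mathbf u-\mathbf v)=-2N_{ab}u_bv_a<0.$$

(c) *If $I'$ is an alternating triple and $a\notin I'$, then $(H^0\tau^{I'})_a>0$.* In the notation of (b) with $I=I'\cup\{a\}$, this number is $N_{ab}u_b$.

*Step 3: perturbation.* Properties (a)–(c) are finitely many open conditions, and $H(\mathbf w)$ and $\tau^I(\mathbf w)$ are continuous in $\mathbf w$. So they remain true for $H:=H(\mathbf w)$ and $\tau^I(\mathbf w)$, for some $w_1>\dots>w_p$ close to $2$.

Let $\mathbf t$ minimize the form of $H$ on $T$. By Step 1, the minimum is at most zero. By (a), $\operatorname{supp}\mathbf t$ contains an alternating triple. If it contained a fourth index, (b) would give a vector $\mathbf y$ with $\mathbf y^\top H\mathbf y<0$ and $\mathbf t\pm\delta\mathbf y\in T$ for small $\delta>0$. The mean of the values at these two points would be below the minimum, which is impossible.

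Hence every minimizer is supported on an alternating triple. Step 1 now shows that $H$ is copositive and has the stated zeros. The last assertion is (c). □

**Theorem 5.2.** *Let $p\ge3$, $1\le q\le M$ and $q\le n\le p^*-q-1$. There is a consistent problem* (**COP**) *with linearly independent $A_0,\dots,A_n$ and optimal value $0$ that has no exact certificate of length less than $q$.*

*Proof.* *Step 1: coordinates.* There are $\sum_{k=1}^p\lfloor(k-1)/2\rfloor=M$ sets (5.1). List the zeros of $H$ as $\tau_1,\dots,\tau_M$ in non-decreasing order of $k$. If $\tau_m$ has support $\{i,i+1,k\}$, put
$$\pi_m:=\{i,k\},\qquad\pi_m':=\{i+1,k\},\qquad \xi_m(B):=\tau_m^\top B\tau_m,\qquad\eta_m(B):=(B\tau_m)_i .$$
Neither $\pi_m$ nor $\pi'_m$ is contained in the support of an earlier zero. Indeed, an earlier support either omits $k$ or is disjoint from $\{i,i+1\}$. Consequently, the copositive matrix
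$$A_0:=H+\sum_{m>q}E_{\pi_m}$$
has exactly the zeros $\tau_1,\dots,\tau_q$, and $A_0\tau_m$ is positive outside $\operatorname{supp}\tau_m$ for $m\le q$.

Let $\mathcal S:=\operatorname{span}\{E_{\pi_m},E_{\pi'_m}:m\le q\}$. The functions $\xi_m$ and $\eta_m$ vanish at $E_{\pi_j}$ and $E_{\pi_j'}$ for $j>m$, while
$$\eta_m(E_{\pi_m})>0,\qquad\eta_m(E_{\pi_m'})=0,\qquad\xi_m(E_{\pi'_m})>0 .$$
So the map $(\xi_m,\eta_m)_{m\le q}:\mathcal S\to\mathbb R^{2q}$ is block triangular with invertible diagonal blocks. Define $\zeta=(\zeta_1,\dots,\zeta_q):S^p\to\mathbb R^q$ by
$$\zeta_1:=\xi_1,\qquad\zeta_m:=\xi_m-\eta_{m-1},\quad m=2,\dots,q.$$
Then $\zeta_1,\dots,\zeta_q,\eta_1,\dots,\eta_q$ are linear coordinates on $\mathcal S$.

*Step 2: the problem.* The subspace $\ker\zeta$ has dimension $p^*-q$ and contains $A_0$. Since $A_0\notin\mathcal S$, the subspace $L_0:=\mathbb RA_0+(\mathcal S\cap\ker\zeta)$ has dimension $q+1$. Choose $L$ of dimension $n+1$ with $L_0\subset L\subset\ker\zeta$. Complete $A_0$ to a basis $A_0,\dots,A_n$ of $L$, and put $c_s:=-\eta_q(A_s)$.

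Let $D\in L\cap\mathcal{COP}^p$. Then $\xi_1(D)=0$. If $\xi_m(D)=0$, then $\eta_m(D)=0$ by (2.5), and so $\xi_{m+1}(D)=0$ when $m<q$. By induction, $\eta_q(D)=0$. Hence $\mathbf c^\top\mathbf x=-\eta_q(\mathcal A(\mathbf x))=0$ on $X$, and $\mathbf 0\in X$.

*Step 3: short certificates are not exact.* Suppose that $(Y_1,\dots,Y_m,Y)$ is an exact certificate with $m<q$. The linear functions
$$B\mapsto Y_j\bullet B\quad(j=1,\dots,m),\qquad B\mapsto Y\bullet B+\eta_q(B)$$
vanish on $L$. On $\mathcal S$ they are therefore linear functions of $\zeta(B)$. As $m<q$, there are $\alpha\in\mathbb R^q\setminus\{0\}$ and $\beta\in\mathbb R$ such that
$$B\in\mathcal S,\ \ \zeta(B)=\alpha\quad\Longrightarrow\quad Y_j\bullet B=0\ \ \forall j,\qquad Y\bullet B=\beta-\eta_q(B).$$
Changing the signs of $\alpha$ and $\beta$ if necessary, we may assume that the first non-zero coordinate $\alpha_r$ is positive.

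Fix $R>\max\{|\beta|,|\alpha_1|,\dots,|\alpha_q|\}$ and define $B\in\mathcal S$ by
$$\zeta(B)=\alpha,\qquad\eta_j(B)=0\ \ (j<r),\qquad\eta_j(B)=R\ \ (j\ge r).$$
Then $\xi_r(B)=\alpha_r>0$, and $\xi_j(B)=\alpha_j+R>0$ for $j>r$.

For $j<r$, we have $\xi_j(B)=\eta_j(B)=0$. By triangularity, the entries of $B$ at $\pi_j$ and $\pi_j'$ vanish for all $j<r$. So, for each such $j$, the principal submatrix of $B$ on $\operatorname{supp}\tau_j$ is zero, and condition (ii) of Lemma 2.2 holds for $\tau_j$.

By that lemma, $D:=A_0+\delta B$ is copositive for some $\delta>0$. It is orthogonal to $Y_1,\dots,Y_m$, but $Y\bullet D=\delta(\beta-R)<0$. This contradicts Definition 3.1. □

For $1\le n\le p^*-1$, let $\mu(n,p)$ be the least $m_0$ for which (**TDP**) is a strong dual of every consistent problem (**COP**) with a finite optimal value and linearly independent $A_0,\dots,A_n\in S^p$. Let $\mu(p)$ be the corresponding number when $n$ and the data matrices are unrestricted.

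**Corollary 5.3.** *For $p\ge3$,*
$$\min\{n,\ p^*-n-1,\ M\}\le\mu(n,p)\le\min\{n,\ p^*-n-1\}.$$
*The two bounds coincide for all but at most $3p/2-2$ values of $n$. Moreover,*
$$\Big\lfloor\frac{(p-1)^2}{4}\Big\rfloor\le\mu(p)\le\Big\lfloor\frac{(p-1)(p+2)}{4}\Big\rfloor .$$
*The same statements hold for* (**FDP**).

*Proof.* Combine Lemma 3.2 with Theorems 4.2 and 5.2. The bounds on $\mu(n,p)$ differ only if $M<n<p^*-M-1$, and there are $p^*-2M-2\le 3p/2-2$ such integers. For the lower bound on $\mu(p)$, take $n=q=M$. □

The *singularity degree* $\operatorname{sd}(L)$ of a subspace $L\subset S^p$ is the least number of steps $G\mapsto G\cap Y^\perp$, with $Y\in L^\perp\cap G^*$, that lead from $\mathcal{COP}^p$ to a face whose relative interior meets $L$.

**Corollary 5.4.** *For $p\ge3$,*
$$\Big\lfloor\frac{(p-1)^2}{4}\Big\rfloor\le\max_L\operatorname{sd}(L)\le\Big\lfloor\frac{(p-1)(p+2)}{4}\Big\rfloor+1 .$$

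*Proof.* If $m$ steps lead to a face $G$ with $L\cap\operatorname{ri}G\ne\emptyset$, then $G^*+L^\perp=(L\cap\mathcal{COP}^p)^*$ by (2.1). Step 1 of the proof of Lemma 3.3 then yields an exact certificate of length $m$. So Theorem 5.2 gives the lower bound.

If $L\cap\mathcal{COP}^p=\{0\}$, then $L^\perp$ meets $\operatorname{int}\mathcal{CP}^p$ and one step suffices. Otherwise $\dim\Lambda_m\le p^*-1$ for all $m$, and Proposition 4.1 shows that some $m\le\ell$ is regular.

Take $B\in\operatorname{ri}(L\cap Q_m)\cap\operatorname{int}C_m$. By strict complementarity in linear programming, there is $Y\in L^\perp\cap Q_m^*\subset L^\perp\cap G_m^*$ with $B\in\operatorname{ri}(Q_m\cap Y^\perp)$. Then $B\in\operatorname{ri}(G_m\cap Y^\perp)$, so $\operatorname{sd}(L)\le\ell+1$. The matrices in a shortest sequence are linearly independent, so also $\operatorname{sd}(L)\le p^*-\ell$. Adding the two inequalities gives the upper bound. □

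## 6. The Number of Levels in the Duals (DP) and (EDP)

We now show that the $p^2/4+O(p)$ bound fails if (3.1) is replaced by the original constraint (2.4).

**Theorem 6.1.** *For all sufficiently large $p$, there is a consistent problem* (**COP**) *with optimal value $0$ and $n=p^2/2-O(p^{13/7})$ variables such that* (**DP**) *has no feasible solution of value $0$ when $m_0<n$.*

*Proof.* Put $g:=\lfloor p^{1/7}\rfloor\ge3$, $h:=\lfloor(p-g^6)/g^3\rfloor$ and $J:=2g-3$. Write $[g]:=\{1,\dots,g\}$.

*Step 1: the indices.* The *ordinary* indices are the elements of $[g]^3\times[h]$. The first three coordinates of an ordinary index form its *type*. A *run* is a tuple $(\alpha,\beta,i_0,i_1,s,l,l')\in[g]^5\times[h]^2$ with $\alpha<\beta$ and $i_0<i_1$. For a given run, reading the subscript of $i$ modulo 2, define
$$a_j:=(\alpha,i_j,s,l),\qquad b_j:=(\beta,i_{j+1},\lceil j/2\rceil,l'),\qquad\pi_j:=\{a_j,b_j\},\qquad j=1,\dots,J+3 .$$
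Call these pairs, over all runs, *active*. An active pair determines its run and its number $j$. Its two members differ in both the first and the second coordinate.

For $j=1,\dots,J$, put $I_j:=\{a_j,b_j\}\cup\{b_r:r\in R_j\}$, where
$$R_j:=\{r:\ j+3\le r\le J+2,\ r\equiv j+1\ (\mathrm{mod}\ 2)\}\quad(j<J),\qquad R_J:=\{J+3\}.$$
For $r\in R_j$, we have $a_r=a_{j+1}$, and $b_r$ has the same second coordinate as $a_j$. Also, $b_j$ has the same second coordinate as $a_{j+1}$. Therefore:

(∗) The only active pair inside $I_j$ is $\pi_j$. The active pairs joining $a_{j+1}$ to $I_j$ are exactly the $\pi_r$ with $r\in R_j$.

For each tuple $\nu=(\alpha,\beta,i_0,i_1,s,j)$ as above, with $j\le J$, add a *selector* index $\nu$. Let $\Theta_\nu$ be the set of types of the elements of $I_j$, and let $\vartheta_\nu$ be the type of $a_{j+1}$. These do not depend on $l,l'$. There are at most $g^6$ selectors, so we have used at most $p$ indices. All remaining indices receive one common new type.

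*Step 2: the matrix $A_0$.* Two distinct indices are *in conflict* in each of the following cases:

- both are selectors;
- both are ordinary, with equal first coordinates and different last coordinates;
- one is a selector $\nu$ and the other has a type outside $\Theta_\nu\cup\{\vartheta_\nu\}$.

Define a copositive matrix $A_0$ by
$$\mathbf t^\top A_0\mathbf t=\sum_{\vartheta}\Big(\sum_{u\text{ of type }\vartheta}t_u-\sum_{\nu:\ \vartheta\in\Theta_\nu}t_\nu\Big)^2+2\sum_{\{u,u'\}\text{ in conflict}}t_ut_{u'} .$$
At a zero, exactly one selector $\nu$ is positive. The coordinates of each type in $\Theta_\nu$ sum to $t_\nu$, and those of the other types vanish. The second conflict rule then leaves a single choice of $l$ and of $l'$. Thus, up to scaling, the zeros of $A_0$ are exactly the indicator vectors of the sets $I_j\cup\{\nu\}$, over all runs and all $j\le J$.

For such a vector $\tau$, the number $(A_0\tau)_u$ counts the conflicts between $u$ and $\operatorname{supp}\tau$. It vanishes exactly on $\operatorname{supp}\tau\cup\{a_{j+1}\}$.

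List these indicator vectors as $\tau_1,\dots,\tau_n$, run after run, with $j$ increasing in each run. Let $u_m$ be the index $a_{j+1}$ associated with $\tau_m$. Since $g^3h=p-O(p^{6/7})$,
$$n=\binom g2^2gJh^2=\tfrac12(g^3h)^2\big(1-O(1/g)\big)=\tfrac12p^2-O(p^{13/7}).$$

*Step 3: the problem.* For $\mathbf x\in\mathbb R^n$, put $x_0:=0$ and define $B(\mathbf x)\in S^p$, linear in $\mathbf x$ and zero outside the active pairs, as follows in each run.

- If $\tau_m$ is the $j$-th vector of the run, the entry at $\pi_j$ is $x_{m-1}$.
- The entries at $\pi_{J+1}$ and $\pi_{J+2}$ are chosen so that the entries at $\pi_r$, $r\le J+2$, sum to zero over odd $r$ and also over even $r$.
- If $\tau_m$ is the last vector of the run, the entry at $\pi_{J+3}$ is $-x_m$.

By (∗),
$$\tau_m^\top B(\mathbf x)\tau_m=2x_{m-1}. \tag{6.1}$$
Moreover, $(B(\mathbf x)\tau_m)_{u_m}$ is the sum of the entries at $\pi_r$, $r\in R_j$. For $j<J$, this is minus the sum of the entries at $\pi_{j+1},\pi_{j-1},\dots$, and for $j=J$ it is $-x_m$. Hence, if $x_1=\dots=x_{m-1}=0$, then
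$$(B(\mathbf x)\tau_m)_u=0\quad\forall u\in\operatorname{supp}\tau_m,\qquad(B(\mathbf x)\tau_m)_{u_m}=-x_m. \tag{6.2}$$

Consider the problem of minimizing $-x_n$ subject to $A_0+B(\mathbf x)\in\mathcal{COP}^p$. Let $\mathbf x$ be feasible with $x_0=\dots=x_{m-1}=0$. Then (6.1), (6.2) and (2.5) give $x_m\le0$. If $m<n$, (6.1) for $m+1$ also gives $x_m\ge0$. By induction, every feasible $\mathbf x$ has $x_n\le0$. Since $\mathbf 0$ is feasible, the optimal value is $0$.

*Step 4: each level finds at most one new zero.* Suppose that (**DP**), with $m_0<n$, has a feasible solution of value $0$. Put $U_{m_0+1}:=U$. The argument leading to (3.2), with $D=A_0$, gives
$$U_m\bullet A_0=W_{m-1}\bullet A_0=0,\qquad m=1,\dots,m_0+1.$$
In particular, $U_m=\sum_r\gamma_{mr}\tau_r\tau_r^\top$ with $\gamma_{mr}\ge0$.

Let $B_m:=B(\mathbf x)$, where $x_r=0$ for $r<m$ and $x_r=1$ for $r\ge m$. By (6.1),
$$U_m\bullet B_m=2\sum_{r>m}\gamma_{mr}\ge0. \tag{6.3}$$
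We prove by induction that
$$W_{m-1}\bullet B_m\ge0,\qquad m=1,\dots,m_0+1. \tag{6.4}$$
This is clear for $m=1$. Suppose that it holds for some $m\le m_0$. Then (2.3) and (6.3) give $\gamma_{mr}=0$ for all $r>m$.

Let $\pi$ be the active pair inside $\operatorname{supp}\tau_{m+1}$, and let $B':=B_{m+1}+\epsilon E_\pi$ with $\epsilon>0$. For $r>m$, we have $\tau_r^\top B'\tau_r>0$. For $r\le m$, condition (ii) of Lemma 2.2 holds by (∗), (6.1) and (6.2). So $A_0+\delta B'$ is copositive for some $\delta>0$.

The form of $A_0+\delta B'$ vanishes at $\tau_1,\dots,\tau_m$, so this matrix belongs to $\mathcal F(U_m)$. By (2.4) and $W_m\bullet A_0=0$, we get $W_m\bullet B'\ge0$. Letting $\epsilon\to0$ proves (6.4) for $m+1$.

For $m=m_0+1\le n$, relations (6.3) and (6.4) give $(U+W_{m_0})\bullet B_m\ge0$. By (2.2), this number equals $-x_n=-1$, a contradiction. □

Together with Theorem 2.1, this shows that the worst-case number of levels of (**DP**) is $(1/2+o(1))p^2$. Every feasible solution of (**EDP**) yields a feasible solution of (**DP**) with the same value [7, Sections 3 and 5], so the lower bound also applies to (**EDP**).

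## 7. Conclusions

Replacing $\mathrm{FR}_2$ by $\mathrm{FR}_3$ in the dual of [7] lowers the worst-case number of levels from $(1/2+o(1))p^2$ to $p^2/4+O(p)$. No dual whose solutions give certificates in the sense of Definition 3.1, with one equation per level, can do better by more than $O(p)$. The worst-case singularity degree of the copositive cone is also $p^2/4+O(p)$.

Like (**DP**), the problem (**TDP**) is stated through dual cones of faces, and we do not give an explicit completely positive description of it. We also leave open the linear term of $\mu(p)$: our results place $\mu(p)-p^2/4$ between $-p/2$ and $p/4$.
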